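# Short proofs for envy-freeness in 3D hedonic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** McKay, Cseh and Manlove classified the complexity of dividing agents with additively separable preferences into triples without envy, without weakly justified envy, or without justified envy, under several restrictions on the valuations. We give a short proof of their whole classification, assuming only the NP-completeness of the three problems from which they reduce. Their longest argument, for justified envy with symmetric valuations between 0 and 6, analyses a computer-found gadget in dozens of cases. We replace this gadget by the eight leaves of a binary tree and verify it in a few lines.

We also answer their question about smaller valuations. For symmetric valuations in $\{0,1,2\}$, a justified envy-free partition into triples always exists and can be found in polynomial time. For symmetric valuations in $\{0,1,2,3\}$, deciding existence is NP-complete.

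**Keywords:** hedonic games, coalition formation, multidimensional roommates, envy-freeness.

## 1 Introduction

### 1.1 Background and motivation

Suppose that agents must form teams of three, and that each agent judges a team by adding up its valuations of the other two members. An agent is envious if it would gain by taking the place of someone in another team. Its complaint carries more weight if the two agents it would join do not object, and more still if both welcome the change. This gives three notions of fairness.

McKay, Cseh and Manlove [1] identified tractable and NP-complete cases for each notion. Their statements are simple, but several of the proofs are long. In particular, their symmetric instance in which justified envy is unavoidable came from a computer search, and they point out that it is hard to explain why it works. The aim of this paper is a proof of the classification in which each step has a visible reason.

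### 1.2 Preliminaries

An *additively separable hedonic game* (ASHG) consists of a set $N$ of agents and an integer *valuation* $v_a(b)$ for each ordered pair of distinct agents. Throughout, $|N|$ is divisible by 3 and *partition* means partition into triples. In a partition $\pi$, the triple containing $a$ is $\pi(a)$, and its other two members are the *partners* of $a$. The *utility* $u_a(\pi)$ is the sum of $a$'s valuations of its partners.

Let $\{b,x,y\}\in\pi$ and let $a$ lie outside this triple. Then $a$ *envies* $b$ if $v_a(x)+v_a(y)>u_a(\pi)$. The envy is *weakly justified* (*wj-envy*) if also $v_x(a)\ge v_x(b)$ and $v_y(a)\ge v_y(b)$. It is *justified* (*j-envy*) if both of these inequalities are strict. A partition is *envy-free*, *wj-envy-free* or *j-envy-free* if the corresponding kind of envy does not occur. Each property can be checked pair by pair, so all our existence problems belong to NP.

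Preferences are *binary* if all valuations lie in $\{0,1\}$, *ternary* if they lie in $\{0,1,2\}$, and *symmetric* if $v_a(b)=v_b(a)$ for all $a,b$. Binary and symmetric preferences are described by the *underlying graph*, whose edges are the pairs of value 1. We identify such an ASHG with this graph, given by adjacency lists, and write $\Delta$ for its maximum degree. In this setting an agent is *lonely* in $\pi$ if its utility is 0. The following is immediate from the definitions.

**Observation 1.1.** *Suppose preferences are binary and symmetric.*

*(a) A lonely agent that has a neighbour is envious.*

*(b) An agent that is not lonely can be envious only if two of its neighbours share a triple other than its own. In particular, if $\Delta\le2$ then only lonely agents can be envious.*

### 1.3 Our contribution

We reprove the classification of [1], which is the following theorem.

**Theorem 1.2** (McKay, Cseh and Manlove). *The following hold for partitions into triples.*

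1. *For binary and symmetric preferences with $\Delta\le2$, envy-free and wj-envy-free partitions need not exist. For each notion, an $O(|N|)$-time algorithm finds such a partition or reports that there is none.*
2. *For binary and symmetric preferences with $\Delta=3$, both existence problems are NP-complete.*
3. *For binary preferences, symmetric or not, a j-envy-free partition always exists and can be found in polynomial time.*
4. *For ternary preferences, and also for symmetric preferences with valuations in $\{0,\dots,6\}$, a j-envy-free partition need not exist and deciding existence is NP-complete.*

| solution concept | preferences | always exists? | complexity | in [1] | here |
|---|---|---|---|---|---|
| envy-free | binary, symmetric, $\Delta\le2$ | no | linear | 2.2 | 2.1 |
| envy-free | binary, symmetric, $\Delta=3$ | no | NP-complete | 2.9 | 2.5 |
| wj-envy-free | binary, symmetric, $\Delta\le2$ | no | linear | 3.24 | 3.4 |
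| wj-envy-free | binary, symmetric, $\Delta=3$ | no | NP-complete | 3.31 | 3.7 |
| j-envy-free | binary | yes | polynomial | 4.1, 4.3 | 4.1 |
| j-envy-free | ternary | no | NP-complete | 4.12 | 4.6 |
| j-envy-free | symmetric, values $0$ to $6$ | no | NP-complete | 4.16 | 4.8 |

**Table 1.** The parts of Theorem 1.2 and where they are proved. Numbers in [1] refer to the arXiv version.

There are three main simplifications.

- **Justified envy.** The computer-found gadget and its case analysis [1, Appendix B] are replaced by Lemma 4.7. One correctness proof serves both hardness results.
- **Weakly justified envy with $\Delta\le2$.** The original proof uses five subroutines and over twenty lemmas and propositions. We use one lemma about matchings and a parity count, and obtain the same description of the unsolvable instances.
- **Maximum degree 3.** The two original reductions have clause gadgets of eight and four agents. We base both on one cubic graph, in which a clause is a single agent.

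The proofs of Theorems 2.1 and 4.1 are the arguments of [1] in condensed form, included for completeness.

We also answer two questions from the conclusion of [1]. There is a symmetric instance with fewer than twelve agents that has no j-envy-free partition: ours has nine. And under symmetric ternary preferences a j-envy-free partition always exists.

#### 1.3.1 Structure of the paper

Sections 2, 3 and 4 treat envy, wj-envy and j-envy in turn. The proof of Theorem 1.2 is complete at the end of Section 4.4. Section 4.5 and Appendix A contain the additional results on small symmetric valuations. Section 5 concludes.

### 1.4 Related work

The closest work is [1], and we know of no independent proof of its classification. We keep several of its ideas:

- cutting paths and cycles into consecutive triples, and splitting 4-cycles into opposite edges;
- using triangles as variable gadgets and claws as garbage collectors;
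- forcing a gadget $H$ to release two agents, which must then join four auxiliary agents $L$.

Our gadgets for j-envy, like those of [1], exploit an agent whom nobody wants. This device goes back to the unsolvable roommates instance of Gale and Shapley [2, Example 3], whose cycle of first choices also underlies Lemma 4.5.

Barrot and Yokoo [3] study the three notions of envy for coalitions of unrestricted size. Li et al. [4] and Deligkas et al. [5] study envy in balanced partitions of friendship graphs. For core stability with small coalitions, see McKay and Manlove [6] and Levinger et al. [7]. We use no results from these papers.

## 2 Envy-freeness

In this section and the next, preferences are binary and symmetric.

### 2.1 Binary and symmetric preferences with maximum degree 2

Let $\rho(k)\in\{0,1,2\}$ be the residue of $-k$ modulo 3.

**Theorem 2.1.** *For binary and symmetric preferences with $\Delta\le2$, an envy-free partition exists if and only if the number of isolated agents is at least $\sum_Q\rho(|Q|)$, where $Q$ ranges over the components with two or more agents. In $O(|N|)$ time one can find such a partition or report that there is none.*

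*Proof.* By Observation 1.1, a partition is envy-free exactly when every lonely agent is isolated. Such a partition cuts each $Q$ into pieces of sizes 2 and 3, and completes each piece of size 2 with an isolated agent. The number $j$ of pieces of size 2 satisfies $2j\equiv|Q|\pmod 3$, so $j\ge\rho(|Q|)$. The condition is therefore necessary.

Conversely, $|Q|-2\rho(|Q|)$ is a non-negative multiple of 3. Walk along the path or cycle $Q$, cutting off $\rho(|Q|)$ consecutive pairs and then consecutive triples. If the condition holds, complete each pair with an isolated agent and group the remaining isolated agents arbitrarily. All of this takes linear time. ∎

### 2.2 Binary and symmetric preferences with maximum degree 3

As in [1], we reduce from the following NP-complete problem [8, Lemma 5].

**Problem 2.2** ($\mathrm{X3SAT}_+^{=3}$).
*Input:* a family $C$ of $m$ clauses, each a set of three variables, such that every variable lies in exactly three clauses.
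*Question:* does $C$ have an *exact model*, that is, a truth assignment with exactly one true variable in each clause?

There are also $m$ variables. By taking twelve disjoint copies of the instance, we may assume that $12$ divides $m$.

Define a graph $G_C$ as follows. For each variable $x$, take a triangle $T_x=\{x_c: c\ni x\}$. For each clause $c$, take one agent $c$ and join it to the three agents $x_c$ with $x\in c$. This graph is cubic and has $4m$ agents.

**Lemma 2.3.** *If $\Delta\le3$, then no triple of a wj-envy-free partition contains exactly two agents of a triangle.*

*Proof.* The third agent of the triangle would have utility at most 1, and would wj-envy the third member of that triple. ∎

**Lemma 2.4.** *$G_C$ has an envy-free partition if and only if $C$ has an exact model.*

*Proof.* Given an exact model, take the triple $T_x$ for each true variable $x$, and the triple $\{y_c,c,z_c\}$ for each clause $c$ with false variables $y,z$. Every agent has utility 2, except the agents $y_c$ with $y$ false. Such an agent is not lonely, and its three neighbours lie in different triples. By Observation 1.1(b), nobody is envious.

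Conversely, let $\pi$ be envy-free. No agent is lonely, so every triple induces a connected graph. By Lemma 2.3, each $T_x$ either belongs to $\pi$ or meets three triples. Make $x$ true in the first case and false in the second. Since $x_c$ is not lonely, it is a partner of $c$ exactly when $x$ is false.

The connected triple $\pi(c)$ contains no edge of any $T_x$, and $c$ is the only neighbour of $x_c$ outside $T_x$. Hence both partners of $c$ are adjacent to $c$. So exactly two variables of $c$ are false. ∎

The construction takes polynomial time, which gives the following.

**Theorem 2.5.** *Deciding whether an envy-free partition exists is NP-complete, even for binary and symmetric preferences with a cubic underlying graph.*

## 3 Weakly justified envy-freeness

Both parts of this section use the following fact.

**Observation 3.1.** *Suppose preferences are binary and symmetric. If $z$ is lonely in a wj-envy-free partition, then no partner of $z$ has a lonely neighbour.*

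Indeed, such a neighbour would lie outside the triple of $z$ and would gain by replacing $z$. The partners of $z$ value $z$ at 0, so neither would object.

### 3.1 Binary and symmetric preferences with maximum degree 2

Let $\mathcal I^\star$ be the family of graphs consisting of $k$ disjoint 4-cycles and one isolated agent, where $3$ divides $4k+1$. Note that this forces $k\ge2$.

**Lemma 3.2.** *No graph in $\mathcal I^\star$ has a wj-envy-free partition.*

*Proof.* Suppose $\pi$ is one. No triple contains three agents of a cycle, since the fourth would wj-envy the middle one. So if a triple contains an edge of a cycle, its third member is lonely. By Observation 3.1, the other two agents of that cycle are then not lonely, so they also share a triple. Thus in each cycle either all agents are lonely, or two opposite edges lie in two different triples.

The number of triples containing an edge is therefore even, whereas $|\pi|=(4k+1)/3$ is odd. So some triple consists of three lonely agents. One of them lies on a cycle, and its neighbours are lonely too. This contradicts Observation 3.1. ∎

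**Lemma 3.3.** *Let $F$ be a graph on $3m$ agents with $\Delta\le2$, and let $M$ be a matching whose covered agents form a union of components of $F$. Suppose that either $|M|=m$, or $|M|<m$ and all uncovered agents are isolated. Then placing the edges of $M$ in distinct triples, and filling the remaining places arbitrarily, gives a wj-envy-free partition.*

*Proof.* An envious agent $a$ is lonely, hence uncovered, and is not isolated. So $|M|=m$, and each triple consists of an edge of $M$ and one uncovered agent. All neighbours of $a$ are uncovered, so $a$ can gain only by replacing an end of an edge of $M$. The other end objects. ∎

**Theorem 3.4.** *For binary and symmetric preferences with $\Delta\le2$, a wj-envy-free partition exists if and only if the graph is not in $\mathcal I^\star$. In $O(|N|)$ time one can find such a partition or report membership in $\mathcal I^\star$.*

*Proof.* Walk along each component other than a 4-cycle, cutting off three consecutive agents for as long as possible. Call these triples *blocks*.

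In any partition containing a given block, its members are not lonely and hence not envious. Nor are they wj-envied. An agent replacing an end would have to be a third neighbour of the middle agent. An agent replacing the middle would have to be adjacent to both ends, closing a 4-cycle. We may therefore set aside any collection of blocks and solve the instance induced by the remaining agents.

Set aside all blocks. The remaining graph $F$ consists of $k$ 4-cycles, $p$ single edges and $s$ isolated agents. Write $4k+2p+s=3m$. Form a matching $M$ by taking two opposite edges from each of $\min(k,\lfloor m/2\rfloor)$ cycles, and then adding single edges until $|M|=m$ or none remain.

Lemma 3.3 applies unless $|M|<m$ and some cycle is unused. In that case $|M|=2\lfloor m/2\rfloor+p<m$. Hence $m$ is odd, $p=0$ and $|M|=m-1$, and $s=3m-4k$ is odd. There are three possibilities.

- If $s\ge3$, make a triple of three isolated agents of $F$. Within $F$ they neither envy nor are envied. Lemma 3.3 applies to the other $3(m-1)$ agents.
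- If $s=1$ and there is a block, return one block to $F$ and add two opposite edges of an unused cycle to $M$. Lemma 3.3 applies to these $3(m+1)$ agents.
- If $s=1$ and there is no block, the original graph is in $\mathcal I^\star$ and Lemma 3.2 applies.

Each step takes linear time. ∎

### 3.2 Binary and symmetric preferences with maximum degree 3

Let $C$ and $G_C$ be as in Section 2.2. Let $G_C^+$ be the disjoint union of $G_C$ and $m/4$ claws $K_{1,3}$. There are $m$ *claw agents*, and $5m$ agents in all.

**Lemma 3.5.** *In a wj-envy-free partition of $G_C^+$, every claw agent is lonely, and its partners form an edge of $G_C$.*

*Proof.* In each claw, some leaf lies outside the triple of the centre and is lonely. If that triple contained another leaf, the lonely leaf would wj-envy its third member. So all claw agents are lonely.

Each claw agent thus has a lonely neighbour. By Observation 3.1, neither of its partners is lonely. They are therefore adjacent to each other, and are not claw agents. ∎

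**Lemma 3.6.** *$G_C^+$ has a wj-envy-free partition if and only if $C$ has an exact model.*

*Proof.* Given an exact model, take the triple $T_x$ for each false variable $x$. For each clause $c$ with true variable $x$, form a triple from $x_c$, $c$ and a claw agent. Every agent of $G_C$ either has utility 2, or has utility 1 and neighbours in three different triples. So none of them is envious. A claw agent can gain only by replacing an end of some edge $\{x_c,c\}$, and the other end objects.

Conversely, let $\pi$ be wj-envy-free. By Lemmas 3.5 and 2.3, each claw agent $g$ lies in a triple of the form $\{g,x_c,c\}$. Say that $c$ then *selects* $x$. There are $m$ such triples, so every clause selects exactly one variable.

Suppose that $c$ selects $x$, and let $d$ be another clause containing $x$. Since $x_c$ has a lonely partner, Observation 3.1 shows that $x_d$ is not lonely. By Lemma 2.3, $x_d$ has no partner in $T_x$. So $x_d$ is a partner of $d$, and $d$ also selects $x$. Making exactly the selected variables true therefore gives an exact model. ∎

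**Theorem 3.7.** *Deciding whether a wj-envy-free partition exists is NP-complete, even for binary and symmetric preferences with $\Delta=3$.*

*Proof.* The graph $G_C^+$ has maximum degree 3 and is built in polynomial time. Apply Lemma 3.6. ∎

## 4 Justified envy-freeness

We first treat binary preferences. We then describe a reduction that works with any gadget having two properties, and supply a ternary gadget and a symmetric gadget.

### 4.1 Binary preferences

**Theorem 4.1.** *For binary preferences, a j-envy-free partition always exists and can be found in polynomial time.*

*Proof.* Call two partners a *mutual pair* if each values the other at 1. Suppose $a$ j-envies $b$. Both partners of $b$ value $b$ at 0 and $a$ at 1. So $b$ is in no mutual pair, while $a$ is in at most $u_a(\pi)$ of them. After $a$ and $b$ are swapped, the number of mutual pairs containing $a$ equals its new, larger utility. The total number of mutual pairs thus increases. It never exceeds $|N|$, so from any starting partition at most $|N|$ such swaps remove all j-envy. ∎

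### 4.2 A common reduction

We repeatedly use the following instance of the definition. Let $\pi$ be j-envy-free, and let $\{x,y,z\}\in\pi$ be a triple in which $x$ and $y$ value $z$ at 0. Then every agent $a$ outside this triple that is valued positively by both $x$ and $y$ satisfies

$$u_a(\pi)\ \ge\ v_a(x)+v_a(y).\tag{$*$}$$

Call a triple *sealed* if, for each member $b$, some other member values nobody outside the triple more than $b$. No member of a sealed triple of $\pi$ is j-envied.

Let $H$ be a set of agents with non-negative valuations of one another. An *extension* of $H$ is an ASHG on a disjoint union $H\cup K$ in which all valuations between $H$ and $K$ are 0, in both directions, and all valuations within $K$ are positive. A triple that is sealed within $H$ remains sealed in every extension.

**Definition 4.2.** The set $H$ is an *ejector* if the following hold.

- **(H1)** In no extension of $H$ does a j-envy-free partition contain a triple with exactly two agents of $H$.
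- **(H2)** $H$ can be split into sealed triples and two further agents. In particular, $|H|\equiv2\pmod3$.

By (H1), extending an ejector by a single agent gives an ASHG with no j-envy-free partition.

**Problem 4.3** (Partition into triangles).
*Input:* a graph $G$ on a set $W$ of $3q$ vertices.
*Question:* can $W$ be partitioned into $q$ triangles of $G$?

This problem is NP-complete for simple undirected graphs [9, Theorem 3.7]. It is also NP-complete for directed graphs without loops or 2-cycles, where a triangle means a directed 3-cycle [10]. These are the two versions used in [1].

Given $G$ and an ejector $H$, extend $H$ by $K=W\cup L$, where $L=\{l_1,l_2,l_3,l_4\}$. The agents $l_1,l_2$ value each other at 2, as do $l_3,l_4$. All other valuations within $L$ are 1. The remaining valuations within $K$, and a threshold $\tau$, depend on the version.

- *Undirected version.* Two agents of $W$ value each other at 3 if they are adjacent, and at 2 otherwise. All valuations between $W$ and $L$ are 3. Let $\tau=6$.
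- *Directed version.* Each $w\in W$ values $l_1$ and its own out-neighbours at 2. All remaining valuations within $K$ are 1. Let $\tau=3$.

The valuations within $K$ are symmetric in the first version and ternary in the second. Both versions have the following properties.

- **(K1)** For every $w\in W$, we have $v_w(l_1)+v_w(l_2)=\tau\ge v_w(l_3)+v_w(l_4)$.
- **(K2)** A triple in $W$ gives all its members utility at least $\tau$ if and only if it is a triangle. Every triangle is sealed.
- **(K3)** Let $a,b,c,d\in K$ be distinct, with $v_a(b)\ge v_a(c)+v_a(d)$ and $v_b(a)\ge v_b(c)+v_b(d)$. Then $\{a,b\}$ is $\{l_1,l_2\}$ or $\{l_3,l_4\}$.

Property (K1) and the undirected equivalence in (K2) are immediate. In the directed version, the utility condition says that each member has an out-neighbour in the triple. As there are no 2-cycles, this means a directed 3-cycle. In both versions, each member of a triangle is a most valued agent of another member, so triangles are sealed.

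In (K3), $a$ and $b$ value each other at 2 or more. In the directed version only the two stated pairs do so. In the undirected version neither $a$ nor $b$ lies in $W$, because $3<2+2$, and within $L$ again only the two stated pairs qualify.

**Lemma 4.4.** *In either version, the constructed ASHG has a j-envy-free partition if and only if $G$ has a partition into triangles.*

*Proof.* Suppose $G$ has a partition into triangles. Take these triangles, the sealed triples from (H2), and the triples $\{h,l_1,l_2\}$ and $\{h',l_3,l_4\}$, where $h,h'$ are the remaining agents of $H$. Only the last two triples need checking. No agent of $L$ is j-envied, since nobody is valued positively by both an agent of $H$ and an agent of $L$. An agent that j-envies $h$ or $h'$ must lie in $K$. But an agent of $L$ has utility 2 and would obtain 2, while an agent of $W$ has utility at least $\tau$ and would obtain at most $\tau$.

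Conversely, let $\pi$ be j-envy-free. By (H1), every triple contains zero, one or three agents of $H$. Since $|H|\equiv2\pmod3$, at least two triples contain exactly one. For any two such triples $\{h,a,b\}$ and $\{h',c,d\}$, applying $(*)$ to the second gives the hypotheses of (K3). So there are exactly two such triples, one containing $l_1,l_2$ and the other containing $l_3,l_4$. Hence $W$ is a union of triples of $\pi$. By $(*)$ and (K1), every agent of $W$ has utility at least $\tau$. By (K2), the triples in $W$ are triangles. ∎

### 4.3 Ternary preferences

**Lemma 4.5.** *Let $H=\{h_i:i\in\mathbb Z_5\}$, where $h_i$ values $h_{i+1}$ at 2 and the other agents of $H$ at 1. Then $H$ is an ejector.*

*Proof.* Suppose a triple of a j-envy-free partition contains exactly two agents of $H$. Choose $i$ such that it contains $h_{i+1}$ but not $h_i$. Then $h_i$ has utility at most 2, whereas $(*)$ requires at least 3. This proves (H1).

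For (H2), the triple $\{h_0,h_1,h_2\}$ is sealed: $h_1$ is the favourite of $h_0$, and $h_1$ values nobody outside the triple more than $h_0$ or $h_2$. ∎

**Theorem 4.6.** *For ternary preferences, a j-envy-free partition need not exist, and deciding existence is NP-complete.*

*Proof.* Extending the ejector of Lemma 4.5 by one agent gives an instance with no j-envy-free partition. For hardness, use this ejector in the directed version of Lemma 4.4. ∎

### 4.4 Non-binary and symmetric preferences

Let $H=\{0,1\}^3$, viewed as the leaves of a binary tree of depth three. Two distinct agents value each other at 5, 3 or 2 according as their longest common prefix has length 2, 1 or 0. So each agent has one *sibling* of value 5, two *cousins* of value 3, and four other agents of value 2. The gadget works because

$$5+0\ <\ 3+3\ <\ 5+2.$$

An agent prefers its sibling together with any other leaf to its two cousins. However, it prefers its two cousins to its sibling together with an agent from outside $H$.

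**Lemma 4.7.** *This set $H$ is an ejector.*

*Proof.* Suppose a j-envy-free partition contains $\{x,y,z\}$, where $x,y\in H$ and $z\notin H$.

If $y$ is not the sibling of $x$, then that sibling has utility at most $3+3$, whereas $(*)$ requires at least $5+2$. So $x$ and $y$ are siblings.

Let $b,b'$ be their cousins. By $(*)$, $b$ has utility at least $3+3$. Without $b'$ it would have at most $2+2$, so its triple is $\{b,b',c\}$ for some $c$. Both $b$ and $b'$ value $c$ at 2 or less, and value $x$ at 3. Moreover, $x$ has utility 5 and would obtain 6 in place of $c$. So $x$ j-envies $c$, a contradiction. This proves (H1).

For (H2), take $\{000,001,010\}$ and $\{100,101,110\}$. In each, the two siblings are each other's favourites, and they value nobody outside the triple more than the cousin in it. So both triples are sealed. ∎

**Theorem 4.8.** *For symmetric preferences with valuations in $\{0,\dots,5\}$, there is a nine-agent instance with no j-envy-free partition, and deciding existence is NP-complete.*

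*Proof.* Extending the ejector of Lemma 4.7 by one agent gives the instance. For hardness, use this ejector in the undirected version of Lemma 4.4. ∎

This completes the proof of Theorem 1.2.

### 4.5 Symmetric preferences with small valuations

We now determine how far the bound on symmetric valuations can be lowered.

**Theorem 4.9.** *For ternary and symmetric preferences, a j-envy-free partition always exists and can be found in polynomial time.*

*Proof.* Write $ab$ for $v_a(b)$. The *type* of a triple is the multiset of the values of its three pairs. Given a partition, let $n_i$ be the number of pairs of partners of value $i$. Let $r$ be the number of triples of type $\{2,2,1\}$ minus the number of type $\{2,2,0\}$. The vector $(n_2,n_1,r)$ takes $O(|N|^3)$ values. It therefore suffices to show that, whenever j-envy occurs, some swap of two agents increases this vector lexicographically.

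Let $a$ j-envy $d$, where their triples are $\{a,b,c\}$ and $\{d,e,f\}$, labelled so that $ab\ge ac$ and $ae\ge af$. Then

$$de<ae,\qquad df<af,\qquad ab+ac<ae+af.$$

Swapping $a$ and $d$ replaces the values $ab,ac,de,df$ by $ae,af,db,dc$.

- If $ae=af=2$, at most one 2 is lost and at least two are gained.
- If $ae=af=1$, no 2 is lost, at most one 1 is lost, and at least two 1s are gained.
- If $ae=2$ and $af=1$, then $df=0$, and $n_2$ increases unless $ab=2$ and $ac=0$. In that case $(n_2,n_1)$ increases unless $de=1$ and $db=dc=0$.

In the one remaining situation, $(n_2,n_1)$ is unchanged, and the types $\{2,0,bc\}$ and $\{1,0,ef\}$ become $\{0,0,bc\}$ and $\{2,1,ef\}$. If $bc=2$ or $ef=2$, then $r$ increases. Otherwise $ab$ is the only 2 in the two original triples. We then swap $c$ and $e$ instead, which creates $\{a,b,e\}$ and increases $n_2$. ∎

The next lemma needs a few more cases than Lemma 4.7 and is proved in Appendix A.

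**Lemma 4.10.** *There is an eight-agent ejector with symmetric valuations in $\{0,1,2,3\}$.*

**Theorem 4.11.** *For symmetric preferences with valuations in $\{0,1,2,3\}$, there is a nine-agent instance with no j-envy-free partition, and deciding existence is NP-complete.*

*Proof.* Argue as for Theorem 4.8, using Lemma 4.10. All valuations within $K$ are at most 3. ∎

## 5 Conclusion

We have derived the classification of [1] from a matching argument, one cubic graph, a potential function and two small gadgets, none of which needs computer assistance. For symmetric valuations in $\{0,\dots,k\}$, a j-envy-free partition into triples is guaranteed exactly when $k\le2$.

The smallest symmetric instance with no j-envy-free partition has either six or nine agents, and we have not determined which. We also leave open whether similar tree gadgets give hardness for larger fixed coalition sizes, where hardness is conjectured in [1].

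## Appendix A. Proof of Lemma 4.10

Let $H=\{s_i,t_i:i\in\mathbb Z_4\}$, with symmetric valuations

$$v_{s_i}(t_{i+j})=3-j\quad(0\le j\le3),\qquad v_{s_i}(s_{i+2})=3,\qquad v_{s_i}(s_{i+1})=1,$$

and value 0 between any two $t$-agents. These are invariant under rotating the indices. For reference:

| | $s_0$ | $s_1$ | $s_2$ | $s_3$ | $t_0$ | $t_1$ | $t_2$ | $t_3$ |
|---|---|---|---|---|---|---|---|---|
| $s_0$ | – | 1 | 3 | 1 | 3 | 2 | 1 | 0 |
| $s_1$ | 1 | – | 1 | 3 | 0 | 3 | 2 | 1 |
| $s_2$ | 3 | 1 | – | 1 | 1 | 0 | 3 | 2 |
| $s_3$ | 1 | 3 | 1 | – | 2 | 1 | 0 | 3 |

In $\{s_0,s_2,t_0\}$ and $\{s_1,s_3,t_1\}$, each member is valued at 3 by another member. These triples are therefore sealed, which gives (H2).

For (H1), let $\pi$ be a j-envy-free partition of an extension of $H$.

**Claim.** *If both partners of $s_{i+2}$ are $t$-agents, then $u_{s_i}(\pi)\ge4$.*

By rotation take $i=0$. Name the partners of $s_2$ as $x,y$ so that $x\ne t_3$ and $y\ne t_2$, which is always possible. Both $s_2$ and $x$ strictly prefer $s_0$ to $y$, and $s_0$ would obtain at least 4 in place of $y$. The claim follows.

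Now suppose $P\cup\{z\}\in\pi$, where $P$ is a pair in $H$ and $z\notin H$. No triple contains exactly one agent of $H$, since $z$ would j-envy that agent. Up to rotation there are eight choices of $P$. Five of them violate $(*)$ directly.

- If $P$ is $\{s_0,s_2\}$ or $\{s_0,s_3\}$, then $t_0$ needs utility at least 4 but has at most 3.
- If $P$ is $\{t_0,t_1\}$, $\{s_2,t_0\}$ or $\{s_2,t_1\}$, then $s_0$ needs utility at least 5 but has at most 4.

The other three choices are $\{t_0,t_2\}$, $\{s_2,t_2\}$ and $\{s_3,t_0\}$. For each, $(*)$ gives $u_{s_0}(\pi)\ge4$. So the partners of $s_0$ are whichever of $s_2,t_0$ is not in $P$, and some $a\in H$ that $s_0$ values positively. The remaining three agents of $H$ form a triple $T$ of $\pi$, as no triple contains exactly one of them.

Suppose $P$ is $\{t_0,t_2\}$ or $\{s_2,t_2\}$. Then $T\cup\{a\}=\{s_1,s_3,t_1,t_3\}$ and $a\ne t_3$. If $a\in\{s_1,s_3\}$, then $u_a(\pi)\le3$, contradicting the claim applied to $T$. If $a=t_1$, then $u_{s_2}(\pi)=3$. This contradicts $(*)$ when $P=\{t_0,t_2\}$, and contradicts the claim applied to $\{s_0,t_0,t_1\}$ when $P=\{s_2,t_2\}$.

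Finally, suppose $P=\{s_3,t_0\}$. Then $T\cup\{a\}=\{s_1,t_1,t_2,t_3\}$. Since $u_{s_3}(\pi)=2$, the claim gives $s_1\notin T$. So $s_1$ has partners $s_0,s_2$ and utility 2, and $T=\{t_1,t_2,t_3\}$. Now $s_1$ j-envies $t_3$, a contradiction. ∎
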